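\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ot}{\tilde O}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\nreq}{n_{\mathrm{req}}}
\newcommand{\ndel}{n_{\mathrm{del}}}
\newcommand{\nnew}{n_{\mathrm{new}}}

\title{Balanced Flow Computation in Strongly Polynomial Time $\Ot(m)+n^{1+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, strongly polynomial algorithm that computes a balanced flow in an equality network with $n$ nodes and $m$ edges in time $m\log^{O(1)}n+n^{1+o(1)}$. Budgets and prices are arbitrary positive reals, and arithmetic operations have unit cost. The previous strongly polynomial bound is $O(nm\log(n^2/m))$ [Darwish and Mehlhorn 2016]. Even for a maximum flow in such a network, the known strongly polynomial bounds are $O(nm)$ [Orlin 2013] and $n^{\omega+o(1)}$ [Dadush et al.\ 2025]. The new bound is optimal up to a polylogarithmic factor if $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. Moreover, only $n^{1+o(1)}$ of the operations involve real numbers. All others act on words of $O(\log n)$ bits.
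\end{abstract}

\section{Introduction}

In a linear Fisher market, buyers with fixed budgets and linear utilities compete for divisible goods. In a linear Arrow-Debreu market, the budget of a buyer is the value of the goods that he owns. Prices are in equilibrium if the buyers can spend their budgets on their best goods in such a way that everything is sold. The combinatorial algorithms in~\cite{DPSV,DM,DGM} reach such prices through a sequence of price increases, and they use balanced flows to decide which prices to increase.

These flows are computed in an \textit{equality network}. Its $n$ nodes are a source $s$, a sink $t$, a set $B$ of buyers and a set $C$ of goods. Its $m$ edges are of three kinds:
\begin{enumerate}
\item Every buyer $b_i$ has an edge from $s$, whose capacity is his budget $e_i>0$.
\item Every good $c_j$ has an edge to $t$, whose capacity is its price $p_j>0$.
\item The other edges lead from buyers to goods and are uncapacitated. Every buyer and every good has at least one of them.
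\end{enumerate}
The \textit{surplus} $r_i$ of $b_i$ is the part of his budget that a flow leaves unspent. A maximum flow is \textit{balanced} if no other maximum flow has a surplus vector of smaller two-norm.

Devanur et al.~\cite{DPSV} find a balanced flow with $O(n)$ maxflow computations. Darwish and Mehlhorn~\cite{Source} use one run of the parametric flow algorithm of~\cite{GGT} instead and obtain the bound $O(nm\log(n^2/m))$. We know of no better strongly polynomial bound in the literature. A single maximum flow in an equality network takes strongly polynomial time $O(nm)$~\cite{KRT,Orlin} or $n^{\omega+o(1)}$~\cite{DOSV}, where $\omega$ is the exponent of matrix multiplication.

More is known for integer data bounded by $U$. Parametric cuts reduce to $\log^{O(1)}(nU)$ maximum flows~\cite{AKMSV}, and a maximum flow takes time $m^{1+o(1)}\log U$~\cite{CKLPPS,Det} or expected time $m\log^{O(1)}(nU)$~\cite{Wice}. For polynomial $U$ this is already near-linear expected time, and we claim no speedup over it. In equilibrium computations, however, prices involve products of up to $n$ utility ratios, so $\log U$ can be of order $n$.

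We compute a balanced flow deterministically in time $\Ot(m)+n^{1+o(1)}$, where $\Ot$ hides a fixed power of $\log n$ (Theorem~\ref{main}). The four arithmetic operations and comparisons have unit cost, and on rational input all numbers have polynomial size. Only $n^{1+o(1)}$ operations involve long numbers, however dense the network is. Since a balanced flow is a maximum flow, the bound also holds for fractional bipartite $b$-matching with real node capacities.

Several ideas come from earlier work. Splitting the problem along a cut goes back to Fujishige~\cite{Fuj}, and contracting arcs with large flow to Tardos and Orlin~\cite{Tardos,Orlin}. Potential reduction along cycles of good ratio is the method of~\cite{CKLPPS}; it is combined with contractions in~\cite{CKLMP}. Cutting plane methods keep a small set of constraints~\cite{AV}, and in this way solve bipartite matching with $\Ot(n)$ of the edges~\cite{BBEMN}. Our main contribution is a potential function on $\Ot(n)$ copies of edges. It bounds the number of steps independently of the budgets and prices, and it also bounds how often the remaining edges must be inspected.

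Section~\ref{dyn} develops the data structures. Section~\ref{alg} describes and analyses the algorithm. It uses the data structures only through Lemmas~\ref{spanner} and~\ref{router}.

\section{Flows in Dynamic Graphs}\label{dyn}

Graphs in this section are undirected and may have loops and parallel edges. The \textit{size} of a graph is its number of vertices and edges, and $\Ot$ hides a fixed power of $\log N$ for a size bound $N$. Every edge $e$ has a reference orientation, a length $\ell_e>0$ and a real \textit{gradient} $g_e$.

A \textit{flow} is any real vector $f$ on the edges, and its length is $\|f\|=\sum_e\ell_e|f_e|$. We regard a walk as a flow of one unit. We write $\partial f(v)$ for outflow minus inflow at $v$. For a \textit{demand} $b$ on the vertices, $\opt(b)$ is the least length of a flow with $\partial f=b$; if such a flow exists, $b$ is \textit{routable}. Given $\kappa>0$, we call a circulation $f$ \textit{steep} if $|g^Tf|>\kappa\|f\|$.

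We rely on three deterministic algorithms from the literature.
\begin{enumerate}
\item \textit{Distance oracle.} An unweighted graph on $N$ vertices can be maintained under edge insertions and deletions in amortized time $N^{o(1)}$, so that an $O(\log N)$-approximate distance is found in time $\Ot(1)$, and an $O(\log N)$-approximate shortest path $P$ in time $\Ot(|P|)$. Indeed, Chuzhoy and Zhang~\cite{CZ} achieve approximation $(\log\log N)^{2^{O(1/\varepsilon^3)}}$, update time $N^{O(\varepsilon)}$ and query time $2^{O(1/\varepsilon)}\Ot(1)$, plus $O(|P|)$ for a path. We let $\varepsilon$ tend to zero slowly. See also~\cite{HLS}.
\item \textit{Half-planes.} A set of $N$ half-planes can be maintained under insertions and deletions, with queries for a half-plane that misses a given point, using $\Ot(1)$ operations each~\cite{OvL}.
\item \textit{Integer maxflow.} A maximum flow in a network with $m$ arcs and integer capacities at most $U$ can be found in time $m^{1+o(1)}\log U$~\cite{Det}.
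\end{enumerate}

The first lemma is the spanner of Kyng, Meierhans and Z\"ocklein~\cite{KMZ}, started from a forest.

\begin{lemma}\label{spanner}
There is an integer $h=\Ot(1)$ for which the following holds. Let $\Lambda\ge1$ be an integer, and start with a forest of $r$ trees of depth $O(\log N)$ on $\Ot(N)$ vertices. A \emph{spanner} processes edge deletions and requests $(u,v)$ with $u\ne v$. It answers a request by a simple $u$-$v$ path of at most $h$ present edges. It may \emph{buy} a new edge $uv$ for this purpose, which is then the answer. No edge occurs in more than $\Lambda$ answers. After $\nreq$ requests and $\ndel$ deletions, at most $3(r+\ndel+h\nreq/\Lambda)$ edges have been bought. The time is $\Ot(1)$ per request and $N^{o(1)}$ per vertex and bought edge.
\end{lemma}
\begin{proof}
Keep the present edges that occur in fewer than $\Lambda$ answers in a distance oracle. For a suitable $h_0=\Theta(\log^2N)$ and $h=\Ot(1)$, the oracle either yields a path of at most $h$ edges or shows that the distance exceeds $h_0$. In the second case we buy $uv$.

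At most $q=\ndel+h\nreq/\Lambda$ edges have left the oracle. The forest edges still in it form at most $r+q$ trees, which we contract. If more than $2(r+q)$ bought edges are still in the oracle, they contain a cycle of $O(\log N)$ edges. When the last edge of this cycle was bought, its ends were at distance $O(\log^2N)$, contrary to the choice of $h_0$. So at most $2(r+q)+q$ edges were bought.
\end{proof}

The second lemma is a standard construction of neighborhood covers~\cite{ABCP}. The \textit{volume} of a vertex set is its cardinality plus the sum of its degrees.

\begin{lemma}\label{cover}
Let $G$ have size $N'\le N$ and integer lengths at most $N^{O(1)}$. There are a power of two $\beta=O(\log N)$ and $I=O(\log N)$ such that, with $R_i=\beta^i$, we can compute in time $\Ot(N')$ families $\cC_0,\dots,\cC_I$ of vertex sets, called \emph{clusters}, and functions $\phi_X\ge0$ with these properties.
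\begin{enumerate}
\item $\cC_0$ consists of the singletons and $\cC_I$ of the components, and $R_I$ exceeds the total length of $G$. A vertex lies in at most $\beta$ clusters of each family. For $i\ge1$, every ball of radius $R_i$ lies in a cluster of $\cC_i$.
\item Every $X\in\cC_i$ is spanned by a tree $T_X$ in which all vertices are within distance $R_{i+1}/4$ of the root, the \emph{center} of $X$.
\item For all vertices $v$ and edges $e=uv$, we have $\sum_{X\in\cC_i}\phi_X(v)=1$ and $\sum_{X\in\cC_i}|\phi_X(u)-\phi_X(v)|\le8\beta\ell_e/R_i$. All values $\phi_X(v)$ are multiples of $1/R_I$.
\item If $X\in\cC_i$ and $\phi_X(v)>0$, then $X$ contains $v$ and every cluster of $\cC_{i-1}$ that contains $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<i<I$ we build $\cC_i$ in rounds. A round starts with $G'=G$ and the set $Q$ of vertices whose $R_i$-ball is not yet in a cluster. While $Q\neq\emptyset$, pick $v\in Q$ and let $B_t$ be the ball of radius $2tR_i$ around $v$ in $G'$. Take the least $t$ for which neither $|B_t\cap Q|$ nor the volume of $B_t$ more than doubles from $t$ to $t+1$. Then $t=O(\log N)$. The ball of radius $(2t+1)R_i$ becomes a cluster and is removed from $G'$, and $B_{t+1}$ is removed from $Q$.

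The $R_i$-balls of the vertices remaining in $Q$ stay inside $G'$. Hence each new cluster contains the balls of all vertices of $B_t\cap Q$, and a round serves at least half of $Q$. It produces disjoint clusters in time $\Ot(N')$. This gives 1 and 2.

For $i=0$, let $\phi_X$ be the indicator of $X$. For $i\ge1$, let $\sigma_X(v)$ be $\mathrm{dist}(v,V\setminus X)-R_i/2$, clipped to the interval $[0,R_i/2]$. Order $\cC_i$ arbitrarily and put
\[\phi_X=\frac2{R_i}\Bigl(\max_{X'\le X}\sigma_{X'}-\max_{X'<X}\sigma_{X'}\Bigr),\]
where an empty maximum is zero. The sum telescopes to $1$. Each $\phi_X$ is $4/R_i$-Lipschitz, and at most $2\beta$ of them are nonzero at $u$ or $v$. If $\phi_X(v)>0$, then $X$ contains the ball of radius $R_i/2$ around $v$, which gives 4.
\end{proof}

Next we shrink a dynamic graph by a factor of about $k$. The construction follows the vertex sparsifiers of~\cite{ASZ,KMP} and their use for finding cycles in~\cite{CKLPPS,CKLMP,KMPS}. We must also route two demands, for which we truncate an oblivious routing in the style of~\cite{RGHZL}. An \textit{update} inserts a vertex, inserts or deletes an edge, or changes one entry of a demand.

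\begin{lemma}\label{level}
There is $\gamma=\Ot(1)$ for which the following holds. Let $k\le N'\le N$. Let $G$ have initial size at most $N'$, integer lengths at most $N^{O(1)}$ and demands $c,w$, and let it undergo at most $N'/k$ updates. In total time $k^2N'N^{o(1)}$ we can maintain a graph $H$ on a subset of the vertices, a list of steep circulations with $\Ot(k)$ edges each, and linear maps that send a demand $b$ to a flow $\rho(b)$ in $G$ and a demand $b'$ in $H$, as follows.
\begin{enumerate}
\item Each edge of $H$ stands for a walk of at most $k$ edges in $G$ and has the length and gradient of this walk. An edge of $G$ occurs at most $\gamma$ times in these walks.
\item If $b$ is routable, then $b'=b-\partial\rho(b)$, and $\|\rho(b)\|$ and $\opt_H(b')$ are at most $\gamma\,\opt_G(b)$.
\item If the list is empty, then for every circulation $f$ in $G$ there is a circulation $f'$ in $H$ with $\|f'\|\le\gamma\|f\|$ and $|g^Tf-g^Tf'|\le\gamma\kappa\|f\|$.
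\item The flows $\rho(c)$ and $\rho(w)$ are stored explicitly. Starting from the empty graph, $H$ with its demands $c',w'$ undergoes at most $\gamma N'/k$ updates.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{cover} to the initial graph. We call its edges \textit{old}, and distances refer to it. Form a rooted forest $F$ from disjoint copies of the trees $T_X$, writing $(v,X)$ for the copy of $v$ in $T_X$. For $X\in\cC_i$ with $i<I$ and center $v$, choose $X'\in\cC_{i+1}$ containing the $R_{i+1}$-ball around $v$. Attach $(v,X)$ to $(v,X')$ by an edge of length zero. Paths in $F$ correspond to walks in the initial graph.

Group the nodes of $F$ by their depth modulo $k$. Let $S_0$ contain the vertices with a copy in the smallest group, and the centers of all clusters of volume greater than $k$. Before each update, we add the vertices that it touches to $S_0$. The \textit{terminals} are the vertices of $S_0$ and the centers of the clusters that meet $S_0$. There are $\Ot(N'/k)$ terminals. A cluster without a terminal is \textit{clean}.

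\medskip\noindent\textit{The routing.}
For $X\in\cC_i$ disjoint from $S_0$ and $X'\in\cC_{i+1}$ with $X\subseteq X'$, send $\sum_vb_v\phi_X(v)\phi_{X'}(v)$ units from the center of $X$ upwards in $T_{X'}$. Stop at the first vertex of $S_0$, or else at the center of $X'$. Such a path has fewer than $k$ edges and uses no deleted edge. Let $\rho(b)$ be the sum of these flows. Let $b'$ be the restriction of $b$ to $S_0$, plus the amounts delivered by the paths whose cluster $X'$ meets $S_0$. It is supported on terminals.

Consider a cluster $X$ disjoint from $S_0$. The paths in $T_X$ deliver $\sum_vb_v\phi_X(v)$ to its center; if $X\in\cC_0$, this amount is there from the start. The same amount is sent on, unless $X\in\cC_I$. In that case $X$ is still a component, and the amount is zero for routable $b$. Hence $b'=b-\partial\rho(b)$.

For a unit demand between the ends of an inserted edge, $\rho$ vanishes. For an old edge $e$, the amounts sent from $\cC_i$ have absolute values summing to at most $16\beta\ell_e/R_i$, and they travel at most $R_{i+2}/4$. By linearity, $\|\rho(b)\|\le4\beta^3I\,\opt_G(b)$. Consequently $\opt_G(b')\le\Ot(1)\,\opt_G(b)$.

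The paths only shrink or vanish, so we can maintain them within the time bound. A new vertex $v$ of $S_0$ lies in $\Ot(1)$ clusters. In each of their trees, all paths through $v$ had the same end, and each of these clusters was the origin of at most $\beta$ paths. So an update changes $\Ot(1)$ entries of $c'$ and $w'$.

\medskip\noindent\textit{Links.}
Call $(v,X)$ a \textit{pivot} if $v$ is a terminal, or if $v$ is the center of $X$ and $X$ is not clean. There are $\Ot(N'/k)$ pivots. In a component that contains a terminal, let $P(y)$ be the path from a node $y$ up to the nearest pivot. It has fewer than $k$ edges, uses no deleted edge, and only shrinks over time. If $r(v)$ is the distance from $v$ to the terminals, then
\begin{equation}\label{height}
\ell(P(v,X))\le\beta^2(R_i+r(v))\qquad\text{for }X\in\cC_i.
\end{equation}
To see this, let $j>i$ be least with $R_j\ge2r(v)$. If $j\le I$, the ancestor of $X$ in $\cC_j$ contains the $R_j$-ball around a vertex within distance $R_j/4$ of $v$, so it is not clean. In any case, the path ends within length $\sum_{t\le j}R_{t+1}/4\le R_{j+1}/2$.

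We join any two copies of a vertex by a \textit{link} of length zero. Each present old edge $uv$ is a link between the copies of $u$ and $v$ in $\cC_0$. There are $\Ot(N')$ links. The \textit{extension} of a link $yy'$ is the walk down $P(y)$, along the link, and up $P(y')$. In a component without terminals there are no extensions.

List the ends of all links in the preorder of $F$ and build a balanced binary tree on this list. The ends in the subtree of a pivot form an interval. When the pivot appears, $O(\log N)$ inner nodes of the binary tree have leaves both inside and outside this interval, and we delete the edges to their children. Thus two link ends that are connected in what remains of the binary tree have the same nearest pivot.

For each power of two $2^j\le N^{O(1)}$, run a spanner with $\Lambda=k$ on this binary tree. A link requests a path between its ends as soon as its extension has length at most $2^j$, and again whenever an edge of that path is deleted. If an edge is bought, the link is \textit{selected}, and the edge is deleted when the link is. In each spanner $\ndel=\Ot(N'/k)$ and $\nreq\le\Ot(N')+k\ndel$. So $\Ot(N'/k)$ links are selected.

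The extensions of the selected links on an answer join up to a \textit{detour}. It has length at most $h2^j$ and the same ends as the extension of the requesting link. Extension minus detour is a circulation. It consists of links and of the paths of $F$ between consecutive link ends, so it does not change while the answer is intact. If it is steep, we keep it in the list until the answer is destroyed or the link is deleted.

The list also holds one steep cycle for every clean cluster that contains one. These cycles are found at the start by the Bellman-Ford algorithm with weights $\kappa\ell_e\pm g_e$. This takes time $\Ot(kN')$, since clean clusters have volume at most $k$.

\medskip\noindent\textit{The graph $H$.}
Mark the pivots and the ends of selected links. We maintain edge-disjoint upward paths of $F$, called \textit{segments}, such that $P(y)$ is a concatenation of segments for every marked $y$. To mark a link end, walk up to the first node that is marked or lies on a segment. Mark that node, split its segment there, and make the walk a new segment. When a node becomes a pivot, split the segment through it, if any, and drop the segment above it. Each event changes $O(1)$ segments.

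The edges of $H$ are the segments and selected links of positive length, and the inserted edges. Its vertices are their ends and the terminals. Properties 1 and 4 follow, and every detour is a walk in $H$. The time bound holds because each $P(y)$ changes at most $k$ times and each answer is processed in time $\Ot(k)$.

\medskip\noindent\textit{Moving flows to $H$.}
Let $W$ be a nonempty walk of present old edges that is closed or joins two terminals. We claim that $W$, as a flow, is a sum of extensions and of circulations inside clean clusters, of total length $O(\beta^4)\ell(W)$.

Define the \textit{home} of a vertex $v$ with $r(v)<\infty$ as follows. If $r(v)<\beta^2$, it is $\{v\}\in\cC_0$. Otherwise take the largest $i$ with $R_{i+1}\le r(v)$, and a cluster of $\cC_i$ that contains the $R_i$-ball around $v$. This cluster is clean, as its diameter is less than $r(v)$. In both cases the home contains the ball of radius $r(v)/\beta^2$ around $v$.

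The claim is trivial for a closed walk inside a clean cluster. For every other $W$, all its vertices satisfy $r(v)\le\beta^2\ell(W)$. Cut $W$ into pieces. A piece that starts at $v$ consists of a maximal subwalk $W'$ of length at most $r(v)/\beta^2$, ending at $v'$ say, and of the next edge $v'v''$. For the last piece this edge may be missing, and then $v''=v'$.

Let $X$ be the home of $v$. Take the links from $(v,\{v\})$ to $(v,X)$ and from $(v',X)$ to $(v',\{v'\})$, and the link $v'v''$. If $X\in\cC_0$, then $W'$ is empty and we omit the first two. Let $T$ be the path from $v$ to $v'$ in $T_X$, so that $T=P(v,X)-P(v',X)$. Then the piece equals
\[P(v,\{v\})+(\text{the extensions of these links})-P(v'',\{v''\})+(W'-T).\]
The terms $P$ cancel in the sum over all pieces, because $W$ is closed or its ends are terminals. The term $W'-T$ is zero or a circulation in a clean cluster. By~\eqref{height}, it and the extensions have length $O(\beta^2)(1+r(v)+\ell_{v'v''})$. Every piece except the last has length greater than $r(v)/\beta^2$ and at least $1$, and for the last piece we use $r(v)\le\beta^2\ell(W)$. The claim follows.

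Now let $f$ be a flow with $\partial f$ supported on terminals. Its part on old edges decomposes into such walks without cancellation. Apply the claim to them, omit the circulations, and replace each extension of positive length by its detour for the least possible $j$. Together with the flow on inserted edges, this gives a flow $f'$ in $H$ with $\partial f'=\partial f$ and $\|f'\|\le\Ot(1)\|f\|$. This completes the proof of 2. The difference $f-f'$ is a sum of circulations of total length $\Ot(1)\|f\|$, and none of them is steep if the list is empty. This proves 3.
\end{proof}

\begin{lemma}\label{router}
Let $G$ have size at most $N$ at all times, and let its lengths be powers of two between $N^{-O(1)}$ and $1$. There is $\alpha=N^{o(1)}$ such that, for all $\kappa,\delta>0$, a deterministic \emph{router} processes updates of $G$ and of two demands $c,w$, and provides the following whenever both are routable.
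\begin{enumerate}
\item It holds implicit flows $d_c,d_w$ with $\partial d_c=c$ and $\partial d_w=w$. Each $d=\tau d_c-\theta d_w$ has a \emph{nominal length} $|d|$, which is a seminorm in $(\tau,\theta)$ with $\|d\|\le|d|\le\alpha\,\opt(\partial d)$. The router evaluates $|d|$ and $g^Td_w$, and finds a $\lambda$ minimizing $|d_c-\lambda d_w|$.
\item Either it offers an implicit circulation $d$ with a nominal length $|d|\ge\|d\|$ and $g^Td<-\kappa|d|$, or every circulation $f$ satisfies $|g^Tf|\le\alpha\kappa\|f\|$.
\item It can \emph{push} a multiple $\Delta$ of one of these flows with $|\Delta|\le\delta$. Deleting an edge returns the exact net flow pushed over it since its insertion.
\item It may \emph{report} edges, which must be deleted before the next push. While no reported edge is present, the net flow pushed over any edge $e$ is at most $\delta/\ell_e$ in absolute value. After $T$ pushes there have been at most $\alpha T$ reports.
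\end{enumerate}
A sequence of $q$ operations takes time $(N+q)N^{o(1)}$.
\end{lemma}
\begin{proof}
Scale lengths, gradients and $\delta$ so that the lengths are integers. Put $k=\lceil\gamma2^{\sqrt{\log N}}\rceil$, $N_0=N$ and $N_{i+1}=\gamma N_i/k$. Let $L=O(\sqrt{\log N})$ be the first index with $N_L\le k$. Then $k$ and $\gamma^L$ are $N^{o(1)}$.

Let $G_0=G$, and obtain $G_{i+1}$ and its demands from $G_i$ by Lemma~\ref{level}. Lengths stay polynomial because $k^L\le N\gamma^L$. After $\lfloor N_i/k\rfloor$ updates of $G_i$, we rebuild level $i$ and all deeper levels. If level $i$ is built $B_i$ times, then $B_0\le1+2kq/N$ and $B_{i+1}\le3kB_i$. So $B_iN_i\le(3\gamma)^i(N+2kq)$, which gives the time bound for the levels. In $G_L$ we start afresh after every update. We search for a steep cycle by Bellman-Ford, and we route the demands along a minimum spanning forest, which loses a factor of at most $k$.

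The flows $d_c$ and $d_w$ are the sums of the flows routed at all levels, mapped to $G$. The nominal length is the sum of their lengths at the levels where they are stored. Lemma~\ref{level} gives $|d|\le k\gamma^{O(L)}\opt(\partial d)$. Minimizing $|d_c-\lambda d_w|$ is a weighted median problem. A search tree on the ratios of the stored entries, with subtree sums, solves it and evaluates $|d|$.

If some level has a steep circulation, we offer it with the appropriate sign and its length at that level. Otherwise the largest ratio $\kappa_i$ of $|g^Tf|$ to $\|f\|$ over circulations of $G_i$ satisfies $\kappa_L\le\kappa$ and $\kappa_i\le\gamma(\kappa+\kappa_{i+1})$. This proves 1 and 2.

For pushes, every edge $e$ of every level has a buffer $y_e$. A push adds its flow to the buffers at the levels where this flow is stored. To \textit{flush} an edge of $G_{i+1}$ means to move its buffer onto the edges of its walk in $G_i$. An edge of a level $i\ge1$ is flushed before it disappears in an update or a rebuild, deeper levels first. It is also flushed when $\ell_e|y_e|>\eta$, where $\eta=\delta/(2\gamma^L)$. An edge of $G_0$ that exceeds this threshold is reported.

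An edge $e$ of $G$ occurs at most $\gamma^i$ times in the expanded edges of $G_i$, and those containing it are at least as long as $e$. If no buffer exceeds its threshold, the flow on $e$ is therefore at most $\sum_i\gamma^i\eta/\ell_e\le\delta/\ell_e$. When $e$ is deleted, all its flow is in its own buffer. A flush does not increase $\sum_e\ell_e|y_e|$, and a push increases it by at most $\delta$. So the threshold is exceeded at most $T\delta/\eta$ times per level.

A circulation is added to the buffers explicitly. For the other pushes we only keep the sums of the coefficients $\tau$ and $\theta$. Each buffer is an affine function of these two sums. We adjust this function when the buffer is changed explicitly or a stored entry of $d_c$ or $d_w$ changes. The condition $\ell_e|y_e|\le\eta$ is then given by two half-planes, so each violation is found with $\Ot(1)$ operations.
\end{proof}

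\section{Faster Algorithm for Balanced Flow Computation}\label{alg}

The idea is to split the buyers at their median surplus and to recurse on both sides. The split is given by a linear program: a cut problem with one additional equation, which asks for half of the buyers. We find the constraints that are tight in this program by pushing flow on a sparse set of edge copies. Every edge watches a few short paths of copies. While one of them is a good enough substitute for the edge, nothing needs to be done. Otherwise the edge asks for a path of copies that carry more flow. An edge that has no good substitute even at the largest flow scale is tight.

\subsection{The Algorithm}

Let $D=(V,A)$ be a simple digraph, $c\in\mathbb R^V$ and $w\in\{0,1\}^V$. Let $\xi$ be a multiple of $1/2$ with $0\le\xi\le w(V)$. Consider the program
\begin{equation}\label{lp}
\max\ c^Tx\quad\text{subject to}\quad x_u\le x_v\ \text{ for }(u,v)\in A,\qquad0\le x\le1,\qquad w^Tx=\xi.
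\end{equation}
Add a root $o$ with $x_o=0$, $c_o=-c(V)$ and $w_o=-w(V)$, and add \textit{root arcs} $(o,v)$ and $(v,o)$ for all $v\in V$. Put $\pi_a=1$ on the arcs $(v,o)$ and $\pi_a=0$ on all others. The inequalities now say that every arc $a=(u,v)$ has nonnegative \textit{slack} $s_a(x)=\pi_a+x_v-x_u$. The dual program minimizes $\pi^Tf+\lambda\xi$ subject to $f\ge0$ and $\partial f=c-\lambda w$. We call an arc \textit{tight} if its slack is zero in every optimal solution.

Given an equality network, we proceed as follows.
\begin{enumerate}
\item Let $D$ consist of the buyers, the goods and the edges between them. Give a buyer the values $c=e_i$ and $w=1$, and a good the values $c=-p_j$ and $w=0$. Put $\xi=\lfloor w(V)/2\rfloor+1/2$. Find the tight arcs by the procedure below.
\item Let $V^+$ be the set of nodes $v$ with $(v,o)$ tight, $V^-$ the set with $(o,v)$ tight, and $V^0$ the rest. Put $\lambda=c(V^0)/w(V^0)$.
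\item Compute a flow $f\ge0$ in $D[V^0]$ with $\partial f=c-\lambda w$, by Lemmas~\ref{estimates} and~\ref{recover}.
\item Apply steps (1)--(4) to $D[V^+]$ and to $D[V^-]$, unless they are empty.
\item At the very end, scale down the flow of every buyer who exceeds his budget, so that he spends exactly his budget.
\end{enumerate}

We now describe the procedure for tight arcs. In its description and analysis, $n$ and $m$ include the root and the root arcs. Take $h$ from Lemma~\ref{spanner} with $N=n$, and put
\[K=2^{12}h^2,\qquad\Lambda=\lceil m/n\rceil,\qquad\cL=2K(J+1),\qquad Y=168Kh^2\cL n,\]
where $J$ is the least nonnegative integer with $2^J>4nY$. Thus $J=O(\log n)$ and $Y=\Ot(n)$.

\medskip\noindent\textit{Copies.}
For each \textit{class} $j=0,\dots,J$ there are $2K$ \textit{layers}. Each of these $\cL$ layers is a spanner with parameter $\Lambda$ on the $n$ nodes, initially without edges. Requests are made by arcs. An edge $q$ bought for an arc $a$ is a \textit{copy} of $a$, and it inherits the orientation, the value $\pi$ and the slack of $a$.

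A copy has a real \textit{value} $z_q$, a recorded value $\bar z_q$ and an integer \textit{anchor} $\hat z_q$, all initially zero. A copy of class $j$ represents $2^j(K+z_q)$ units of flow. Its length and gradient are
\[\ell_q=2^{-j},\qquad g_q=\pi_q+2^{-j}(2\bar z_q-\hat z_q).\]
An arc $a$ keeps at most one path from its tail to its head in each layer. We write such a path as a vector $P$ with entries $0,\pm1$. If it has class $j$, its \textit{margin} is the integer
\[\sigma(P)=2^j(\pi_a-\pi^TP)-\hat z^TP.\]
The arc is \textit{covered} if one of its paths has margin at least $3h$.

\medskip\noindent\textit{Frozen arcs.}
Every arc is \textit{live} until it is \textit{frozen}. We grow a spanning forest $Z$ of the frozen arcs, and each tree of $Z$ has a representative node. Let $\bar c$ and $\bar w$ arise from $c$ and $w$ by moving the total of each tree to its representative. Among the vectors $x$ with zero slack on $Z$, the differences $x_u-x_v$ within a tree are constant. Hence so are $(\bar c-c)^Tx$ and $(\bar w-w)^Tx$. Let $\bar\xi$ be $\xi$ plus the latter constant. A union-find structure maintains these data.

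\medskip\noindent\textit{The router.}
A router holds the copies, the arcs of $Z$ and the demands $\bar c,\bar w$. An arc $a$ of $Z$ has length $2^{-2J}$ and gradient $\pi_a$. We use the size bound $N=13h\cL n$, which Lemma~\ref{tight} justifies. We round $\alpha$ up to a power of two and put $\kappa=1/(32\alpha^2)$ and $\delta=\kappa/8$. To \textit{push along} $d$ means to push $\Delta=\tau d$ for some $\tau>0$ with $\delta/2\le|\Delta|\le\delta$. This implicitly adds $\ell_q\Delta_q$ to every value $z_q$.

To \textit{refresh} a copy, we delete it from the router, which reveals $z_q$, and set $\bar z_q=z_q$. While $|z_q-\hat z_q|\ge1$, we move the anchor by one towards $z_q$. If now $|\hat z_q|<K/2$, we reinsert the copy with its new gradient. Otherwise we \textit{discard} it: it is deleted from its layer, and all paths through it are lost. An arc of $Z$ is refreshed by deleting and reinserting it.

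\medskip
The procedure repeatedly applies the first of the following rules that is applicable.
\begin{enumerate}
\item[(a)] Suppose that a live arc $a$ is not covered. If it has a path in every layer, freeze it. Otherwise it requests a path in a layer where it has none, of the least possible class $j$. If this creates a copy and $j\ge1$, subtract each of the $2K$ paths of $a$ of class $j-1$ from the vector $z$.
\item[(b)] If the router offers a circulation, push along it.
\item[(c)] If $g^Td_w-\bar\xi<-\kappa|d_w|$, push along $d_w$. If $g^Td_w-\bar\xi>\kappa|d_w|$, push along $-d_w$.
\item[(d)] Choose $\lambda$ so that the nominal length of $d=d_c-\lambda d_w$ is at most twice the minimum. Stop if $|d|=0$, and otherwise push along $d$.
\end{enumerate}
After each application we refresh the copies changed by (a), and then refresh reported edges until none is left. Before each application, every copy therefore satisfies
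\begin{equation}\label{inv}
|z_q-\bar z_q|\le\delta,\qquad|\bar z_q-\hat z_q|<1,\qquad|\hat z_q|<K/2.
\end{equation}
An application changes $z_q$ by at most $1$, so $|z_q|\le K$ at all times.

\subsection{Complexity and Correctness Analysis}

For a feasible solution $x$ of~\eqref{lp}, we define the potential
\[\Psi_x=\sum_q\Bigl(s_q(x)\,\frac{K+z_q}{\ell_q}+\frac12z_q^2+\frac12(z_q-\hat z_q)^2\Bigr),\]
where $q$ ranges over the present copies. It is nonnegative and initially zero. The algorithm never evaluates it. The first term will show that frozen arcs are tight, the second that few copies are discarded, and the third that anchors move rarely.

\begin{lemma}\label{events}
Let $x$ be feasible. Moving an anchor lowers $\Psi_x$ by at least $1/2$, and discarding a copy lowers it by at least $K^2/18$. Creating a copy by rule (a) raises it by at most $14Kh$. At the moment when an arc $a$ is frozen, $2^Js_a(x)\le\Psi_x+14Kh$.
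\end{lemma}
\begin{proof}
A move at distance $y\ge1$ from the value gains $(y^2-(y-1)^2)/2\ge1/2$. A discarded copy has $|z_q|\ge K/3$.

A new copy of $a$ of class $j$ contributes $2^jKs_a(x)$. For $j=0$ this is at most $K$. For $j\ge1$, let $P$ be one of the $2K$ paths of $a$ of class $j-1$. These paths are simple and lie in different layers. The slacks telescope:
\begin{equation}\label{tele}
s(x)^TP=s_a(x)-\pi_a+\pi^TP.
\end{equation}
Since $|z_q-\hat z_q|\le3/2$, subtracting $P$ changes the potential by
\[-2^{j-1}s(x)^TP-(2z-\hat z)^TP+P^TP\ \le\ -2^{j-1}s_a(x)+\sigma(P)+4h.\]
As $a$ is not covered, $\sigma(P)<3h$. In the sum over all $2K$ paths and the new copy, the terms with $s_a(x)$ cancel, and at most $14Kh$ remains.

When $a$ is frozen, the same calculation applies to an imaginary new copy of class $J+1$. The resulting potential would be at most $\Psi_x+14Kh$ and at least $2^{J+1}Ks_a(x)$.
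\end{proof}

\begin{lemma}\label{push}
Suppose that rule (a) does not apply. Let $x$ be an optimal solution with zero slack on $Z$, let $(f^*,\lambda^*)$ be an optimal dual solution, and let $\varphi$ be the sum of $f^*_a$ over the live arcs. Then a push lowers $\Psi_x$ by at least $\kappa\delta/4$. A push $\tau d$ by rule (d) lowers it by at least $2^{-J-2}\tau\varphi$. If the procedure stops, then $\varphi=0$.
\end{lemma}
\begin{proof}
Put $g^*_q=g_q+x_v-x_u$ for each edge $q=(u,v)$ of the router. Then $g^{*T}f=g^Tf-x^T\partial f$ for all flows $f$, and $g^*$ vanishes on $Z$. By~\eqref{inv}, a push $\Delta$ changes $\Psi_x$ by
\[g^{*T}\Delta+\sum_q\bigl(2(z_q-\bar z_q)\ell_q\Delta_q+(\ell_q\Delta_q)^2\bigr)\le g^{*T}\Delta+3\delta|\Delta|.\]
We show that $g^{*T}\Delta\le-\kappa|\Delta|$. The change is then at most $g^{*T}\Delta/2\le-\kappa\delta/4$.

For rule (b) this holds because $\partial\Delta=0$. For rule (c) it holds because $x^T\bar w=\bar\xi$, so that $g^{*T}d_w=g^Td_w-\bar\xi$. In particular, (c) does not apply if $|d_w|=0$.

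Consider rule (d). Every live arc $a$ has a path $P_a$ of margin at least $3h$. Let $j(a)$ be its class, and put
\[f^1=\sum_{a\text{ live}}f^*_aP_a,\qquad\Omega=\sum_{a\text{ live}}f^*_a\,h\,2^{-j(a)}.\]
Then $\|f^1\|\le\Omega$ and $2^{-J}\varphi\le\Omega$. If $f^*_a>0$, then $s_a(x)=0$ by complementary slackness. So \eqref{inv} and~\eqref{tele} give
\[g^{*T}P_a\le2^{-j(a)}(2h-\sigma(P_a))\le-h\,2^{-j(a)}.\]
Hence $g^{*T}f^1\le-\Omega$.

A frozen arc has both ends in one tree of $Z$. Therefore $\partial f^1$ and $\bar c-\lambda^*\bar w$ have the same sum on every tree, and we can add flow on $Z$ to obtain $f^2$ with $\partial f^2=\bar c-\lambda^*\bar w$. Up to sign, an arc of $Z$ carries the sum of $\partial f^1$ over the side without the representative, which is at most $\varphi$ in absolute value. The added length is at most $n2^{-2J}\varphi\le\Omega$. Thus $\|f^2\|\le2\Omega$ and $g^{*T}f^2\le-\Omega$.

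For $d^*=d_c-\lambda^*d_w$ it follows that $|d^*|\le2\alpha\Omega$, and so $|d|\le4\alpha\Omega$. The flow $d^*-f^2$ is a circulation, and $d-d^*$ is a multiple of $d_w$. Since neither (b) nor (c) applies,
\[g^{*T}d\le g^{*T}f^2+\alpha\kappa\|d^*-f^2\|+\kappa|d-d^*|\le-\Omega+4\alpha^2\kappa\Omega+6\alpha\kappa\Omega\le-\Omega/2.\]
This is at most $-|d|/(8\alpha)\le-\kappa|d|$. The push $\tau d$ lowers the potential by at least $\tau\Omega/4$. If $|d|=0$, then $d=0$, so $\Omega=0$ and $\varphi=0$.
\end{proof}

\begin{lemma}\label{tight}
The procedure creates at most $12h\cL n$ copies and freezes exactly the tight arcs. It uses $\Ot(m)$ operations on words of $O(\log n)$ bits and $n^{1+o(1)}$ further operations.
\end{lemma}
\begin{proof}
Without the equation $w^Tx=\xi$, the polytope in~\eqref{lp} has $0/1$ vertices. So a vertex of~\eqref{lp} is a $0/1$ vector or the intersection of the hyperplane with a segment between two such vectors. Its coordinates have a common denominator of at most $2n$, and its positive slacks are at least $1/(2n)$.

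Fix an optimal vertex $x$. We show by induction on time that all frozen arcs have zero slack at $x$. While this holds, pushes lower $\Psi_x$. Suppose that $\nnew$ copies have been created and $\ndel$ discarded. Since $\Psi_x\ge0$, Lemma~\ref{events} gives
\[\ndel\le252h\,\nnew/K\le\nnew/(12h).\]
A layer receives at most $m$ requests, plus $\Lambda$ for each copy discarded from it. Summing the bound of Lemma~\ref{spanner} over the layers, we get
\[\nnew\le3(h+1)(\cL n+\ndel)\le6h\cL n+\nnew/2.\]
So $\nnew\le12h\cL n$, and all increases of $\Psi_x$ add up to at most $Y$. The next arc to be frozen has $s_a(x)\le2Y/2^J<1/(2n)$, and hence $s_a(x)=0$. This completes the induction.

There are thus at most $4Y/(\kappa\delta)=n^{1+o(1)}$ pushes, at most $2Y$ anchor moves, and at most $\cL m+\Lambda\ndel=\Ot(m)$ requests. Hence the procedure stops. Since $x$ was an arbitrary optimal vertex, frozen arcs are tight. Conversely, by strict complementarity, every tight arc carries flow in some optimal dual solution. By Lemma~\ref{push}, it is not live at the end.

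The router sees $n^{1+o(1)}$ operations, and the spanners take time $\Ot(m)+n^{1+o(1)}$. We store the paths through each copy, all margins, the number of paths of margin at least $3h$ for each arc, and a list of the uncovered live arcs. A request or a lost path costs $\Ot(1)$ word operations. An anchor move changes at most $\Lambda$ margins, so all moves cost $O(\Lambda Y)=\Ot(m)$. Margins are integers of $O(\log n)$ bits.
\end{proof}

We turn to step (3). Call $f$ \textit{feasible} if $f\ge0$ and $\partial f=c$, and call a node set \textit{closed} if no arc leaves it. A second run of the procedure yields a sparse subgraph that has a feasible flow, together with estimates of its flow values.

\begin{lemma}\label{estimates}
Let $D$ be acyclic and have a feasible flow. Within the bounds of Lemma~\ref{tight}, we can find a spanning subgraph $D_0$ of size $\nu=\Ot(n)$, numbers $l_a>0$ for its arcs, and $Q=n^{O(1)}$ such that
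\begin{enumerate}
\item $D_0$ has a feasible flow $f^\circ\ge4l$, and
\item every arc $a$ of $D_0$ enters a closed set $X_a$ of $D_0$ with $-c(X_a)\le Ql_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run the procedure with $w=0$ and $\xi=0$. The optimal value is $0$. Let $D'$ consist of the arcs of $D$ that were ever copied or belong to $Z$. It has $\Ot(n)$ arcs.

The analysis of this run also applies to the program~\eqref{lp} for $D'$. It needs only that the copied arcs and the arcs of $Z$ are constraints of the program, and that every constraint is frozen or covered when (a) does not apply. So the optimal solutions of both programs have zero slack on $Z$. At the end $\bar c=0$, so $c^Tx$ is constant on such vectors. The program for $D'$ therefore has value $0$ as well. Its optimal dual flows avoid the root arcs and are precisely the feasible flows of $D'$. By Lemma~\ref{push}, they use only frozen arcs. Let $D_0$ consist of the frozen arcs of $D'$.

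For an arc $a$ of $D_0$, let $\mu_a$ be the largest flow on $a$ in a feasible flow of $D'$. It is finite because $D'$ is acyclic. Let $t_a$ be the sum of the factors $\tau$ of the pushes by rule (d) before $a$ was frozen. We claim that
\begin{equation}\label{time}
1\le t_a\mu_a\le2^{J+2}Y.
\end{equation}
The upper bound follows from Lemma~\ref{push}, because $\Psi_0$ decreases by at most $Y$ in total.

For the lower bound, take a feasible flow attaining $\mu_a$. Let $X_a$ be the set of nodes reachable from the head of $a$, using arcs of $D'$ forwards and flow-carrying arcs other than $a$ backwards. By maximality, $X_a$ does not contain the tail of $a$. It is closed in $D'$ and receives flow only over $a$, so $c(X_a)=-\mu_a$.

The indicator vector $x$ of $X_a$ is feasible for the program of $D'$, and $s_a(x)=1$. Consider the first moment at which an arc of this program with slack $1$ at $x$ is frozen. Until then, the arcs of $Z$ have zero slack at both $x$ and $0$, so $x$ is constant on the trees of $Z$. A push $\Delta$ thus changes $\Psi_x$ by the change of $\Psi_0$ minus $x^T\partial\Delta$. The extra term $-x^T\partial\Delta$ is zero for rule (b) and $\tau\mu_a$ for rule (d), and rule (c) never applies. Hence $\Psi_x\le Y+t_a\mu_a$ at this moment. Lemma~\ref{events} gives $2^J\le2Y+t_a\mu_a$, which proves~\eqref{time}.

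Choose $l_a$ between $1/(8\nu t_a)$ and $1/(4\nu t_a)$, and put $Q=2^{J+5}\nu Y$. The average of the flows attaining the values $\mu_a$ satisfies 1, and the sets $X_a$ satisfy 2.
\end{proof}

\begin{lemma}\label{recover}
Given $D_0$, $l$ and $Q$ as in Lemma~\ref{estimates}, we can compute a feasible flow with $n^{1+o(1)}$ operations.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the least power of two with $\Gamma\ge\nu Q$. We sort the arcs into \textit{bands}, where band $j$ holds the arcs with $\theta_j\le l_a<\Gamma\theta_j$. Start with $\theta_1=\min_al_a$. If band $j$ is nonempty, put $\theta_{j+1}=\Gamma\theta_j$. Otherwise let $\theta_{j+1}$ be the next larger value of $l$. At most $2\nu$ bands are needed.

Let $D^j$ arise from $D_0$ by contracting all arcs of bands above $j$. For $j=1,2,\dots$ we compute a feasible flow $f^j$ of $D^j$ with $f^j\ge2l$ on band $j$. We start with the empty flow $f^0$, and the last flow is the answer.

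In stage $j$, the arcs of bands $j-1$ and $j$ form the \textit{window}. The arcs of lower bands are \textit{fixed} and keep their flow. Let $a$ be a fixed arc, so that $Ql_a<\theta_j/\nu$. Every arc $a'$ entering $X_a$ has $l_{a'}\le f^\circ_{a'}\le Ql_a<\theta_j$. So $X_a$ is a union of nodes of $D^{j-1}$, and both $f^{j-1}_a$ and $f^\circ_a$ lie between $0$ and $Ql_a$. It follows that
\begin{equation}\label{fixed}
\sum_{a\text{ fixed}}|f^{j-1}_a-f^\circ_a|\le\theta_j.
\end{equation}

Put $l'=2l$ on band $j-1$ and $l'=3l$ on band $j$. Let $b$ be the demand that remains in $D^j$ after sending $f^{j-1}$ on the fixed arcs and $l'$ on the window. We claim that a nonnegative flow on the window routes $b$. By the maxflow-mincut theorem, it suffices to show $b(X)\le0$ for every set $X$ that no window arc leaves. If no arc of band $j$ enters $X$, then $X$ is a union of nodes of $D^{j-1}$, and $-b(X)$ is the sum of $f^{j-1}_a-l'_a\ge0$ over the entering window arcs. Otherwise, \eqref{fixed} shows that $-b(X)+\theta_j$ is at least the sum of $f^\circ_a-l'_a\ge l_a$ over the entering window arcs, and this sum is at least $\theta_j$. The claim follows.

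Since $f^\circ\le Ql$, inequality~\eqref{fixed} also gives $\sum_v|b_v|\le n^{O(1)}\theta_j$. Round the entries of $b$ towards zero to multiples of $\theta_j/\Gamma^2$, by binary search. Compute a maximum flow in the window from the rounded positive entries to the rounded negative ones. This is an integer maxflow problem with capacities $n^{O(1)}$.

The rounding lowers every cut by at most $\nu\theta_j/\Gamma^2\le\theta_j/\Gamma$, so at most this much supply remains. We route it exactly along a spanning forest of the window, ignoring directions. Every window arc has $l_a\ge\theta_j/\Gamma$. After adding $l'$, it therefore carries at least $l'_a-l_a$. This defines $f^j$.

By the claim, $b$ vanishes at nodes without window arcs. To find the other entries, number the nodes of $D_0$ so that every node of every $D^j$ is an interval. Keep the interval boundaries, and the demands left by the fixed arcs, in search trees with subtree sums. Setting up a stage then costs $O(\log n)$ per window arc. Every arc is in at most two windows, which gives the bound.
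\end{proof}

It remains to analyse the recursion. Call a nonnegative flow from buyers to goods an \textit{allocation} if every good receives exactly its price. The \textit{level} of a buyer is his budget minus his spending, and it may be negative. An allocation is \textit{levelled} if every good is paid only by buyers of the highest level among its neighbors.

\begin{lemma}\label{split}
If every good has a neighbor, steps (1)--(4) compute a levelled allocation. The recursion has depth $O(\log n)$.
\end{lemma}
\begin{proof}
In all optimal solutions, $x=1$ on $V^+$ and $x=0$ on $V^-$, and these are all the nodes with these properties. By the choice of $\xi$, each of the two sets contains at most half of the buyers. As $\xi$ is not an integer, $V^0$ contains a buyer. No arc of $D$ leaves $V^+$ or enters $V^-$, and a tight arc of $D$ has both ends in the same part.

An optimal dual solution $(f^*,\lambda^*)$ uses only tight arcs. Hence it routes $c-\lambda^*w$ inside $V^0$. So $\lambda^*=\lambda$, step (3) is possible, and it gives every buyer of $V^0$ the level $\lambda$. Taking the root arcs into account, we see that $f^*$ has the following properties.
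\begin{enumerate}
\item Inside $V^+$, every good receives at least $p_j$ and every buyer spends at most $e_i-\lambda$.
\item Inside $V^-$, every good receives at most $p_j$ and every buyer spends at least $e_i-\lambda$.
\end{enumerate}
In particular, every good of $V^+$ has a neighbor in $V^+$. A good of $V^-$ has all its neighbors in $V^-$. By induction, both recursive calls return levelled allocations.

Let $S$ be the set of buyers of lowest level $\lambda'$ in $V^+$, and let $T$ be the set of goods that they pay for. All neighbors of $T$ in $V^+$ belong to $S$. By property 1, $e(S)-\lambda'|S|\le p(T)\le e(S)-\lambda|S|$, so $\lambda'\ge\lambda$.

Now let $S$ be the set of buyers of highest level $\lambda'$ in $V^-$, and let $T$ be the set of their neighbors in $V^-$. These goods are paid by $S$ alone. By property 2, $e(S)-\lambda'|S|=p(T)\ge e(S)-\lambda|S|$, so $\lambda'\le\lambda$.

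Thus levels do not decrease in the order $V^-,V^0,V^+$. Every edge between two parts leads from a buyer in an earlier part to a good in a later one. So the union of the three allocations is levelled.
\end{proof}

\begin{theorem}\label{main}
A balanced flow in an equality network with $n$ nodes, $m$ edges and positive real budgets and prices can be computed deterministically with $m\log^{O(1)}n+n^{1+o(1)}$ operations on words of $O(\log n)$ bits and $n^{1+o(1)}$ arithmetic operations and comparisons on real numbers. The algorithm is strongly polynomial. For integer budgets and prices at most $U$, it can be implemented with numbers of $O(\log U+\log^2n)$ bits.
\end{theorem}
\begin{proof}
After step (5) the flow respects all capacities, and the surplus $r_i$ is the positive part of the level of $b_i$. For $\theta\ge0$, let $B_\theta$ be the set of buyers with $r_i>\theta$, and let $C_\theta$ be the set of their neighbors. By Lemma~\ref{split}, the goods of $C_\theta$ are paid in full by $B_\theta$. So the surplus vector $r'$ of any flow that respects the capacities satisfies
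\[r'(B_\theta)\ge e(B_\theta)-p(C_\theta)=r(B_\theta).\]
For $\theta=0$ this shows that our flow is maximum. Integration over $\theta\ge0$ gives $\sum_ir_ir'_i\ge\sum_ir_i^2$. By the Cauchy-Schwarz inequality, $\|r'\|_2\ge\|r\|_2$, so the flow is balanced.

The subproblems at one depth of the recursion are disjoint, and the output is nonzero on $\Ot(n)$ edges. The operation counts now follow from Lemmas~\ref{tight}--\ref{split}.

Finally, we bound the size of the numbers. The router has $O(\sqrt{\log n})$ levels, and the values $\phi_X(v)$ are dyadic with $O(\log n)$ bits. Hence the stored entries of $d_c$ and $d_w$ are linear combinations of the entries of $c$ and $w$ with dyadic coefficients of $O(\log^2n)$ bits.

For rational input, let $\lambda$ in rule (d) be an exact minimizer, which is zero or a quotient of two stored entries. Scale every push to nominal length $\delta$, and take $l_a=1/(4\nu t_a)$. Gradients enter the choice of a push only through comparisons. So the size of a push is polynomial and does not grow with the number of earlier pushes. Buffers, values and the numbers $t_a$ are sums of polynomially many numbers of such size. The flows in Lemma~\ref{recover} are at most $n^{O(1)}\max_al_a$, and they are integer combinations of the entries of $c$ and $l/\Gamma^2$. Thus all numbers have polynomial size.

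For integer input, multiply the demand in step (3) by $w(V^0)$ to make it integral, and divide the resulting flow by $w(V^0)$. The minimum in rule (d) is then zero or at least $2^{-O(\log^2n)}$. In the second case, rounding $\lambda$ to $O(\log^2n)$ binary places at most doubles $|d|$. Choose all factors $\tau$ and all $l_a$ as powers of two. Then all accumulated quantities are dyadic with $O(\log U+\log^2n)$ bits, and every other number arises from such quantities by a constant number of operations.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{DPSV} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi, V.~V. Vazirani, Market Equilibrium via a Primal-Dual Algorithm for a Convex Program, J. ACM 55 (5) (2008).
\bibitem{DM} R.~Duan, K.~Mehlhorn, A Combinatorial Polynomial Algorithm for the Linear Arrow-Debreu Market, Information and Computation 243 (2015) 112--132.
\bibitem{DGM} R.~Duan, J.~Garg, K.~Mehlhorn, An Improved Combinatorial Polynomial Algorithm for the Linear Arrow-Debreu Market, SODA 2016.
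\bibitem{Source} O.~Darwish, K.~Mehlhorn, Improved Balanced Flow Computation Using Parametric Flow, Information Processing Letters 116 (2016), arXiv:1512.05974.
\bibitem{GGT} G.~Gallo, M.~D. Grigoriadis, R.~E. Tarjan, A Fast Parametric Maximum Flow Algorithm and Applications, SIAM J. Comput. 18 (1989) 30--55.
\bibitem{KRT} V.~King, S.~Rao, R.~Tarjan, A Faster Deterministic Maximum Flow Algorithm, J. Algorithms 17 (1994) 447--474.
\bibitem{Orlin} J.~B. Orlin, Max Flows in $O(nm)$ Time, or Better, STOC 2013.
\bibitem{DOSV} D.~Dadush, J.~B. Orlin, A.~Sidford, L.~A. V\'egh, From Incremental Transitive Cover to Strongly Polynomial Maximum Flow, arXiv:2510.20368, 2025.
\bibitem{AKMSV} K.~Axiotis, A.~Karczmarz, A.~Mukherjee, P.~Sankowski, A.~Vladu, Decomposable Submodular Function Minimization via Maximum Flow, ICML 2021.
\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, Maximum Flow and Minimum-Cost Flow in Almost-Linear Time, FOCS 2022.
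\bibitem{Det} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, A.~Sidford, A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow, FOCS 2023.
\bibitem{Wice} A.~Wice, Maximum Flow and Minimum-Cost Flow in Near-Linear Time, arXiv:2612.21496, 2026.
\bibitem{Fuj} S.~Fujishige, Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector, Math. Oper. Res. 5 (1980) 186--196.
\bibitem{Tardos} \'E.~Tardos, A Strongly Polynomial Minimum Cost Circulation Algorithm, Combinatorica 5 (1985) 247--255.
\bibitem{CKLMP} L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, Almost-Linear Time Algorithms for Incremental Graphs: Cycle Detection, SCCs, $s$-$t$ Shortest Path, and Minimum-Cost Flow, STOC 2024.
\bibitem{AV} D.~S. Atkinson, P.~M. Vaidya, A Cutting Plane Algorithm for Convex Programming That Uses Analytic Centers, Math. Programming 69 (1995) 1--43.
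\bibitem{BBEMN} J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay, D.~Nanongkai, Nearly Optimal Communication and Query Complexity of Bipartite Matching, FOCS 2022.
\bibitem{CZ} J.~Chuzhoy, R.~Zhang, A New Deterministic Algorithm for Fully Dynamic All-Pairs Shortest Paths, STOC 2023.
\bibitem{HLS} B.~Haeupler, Y.~Long, T.~Saranurak, Dynamic Deterministic Constant-Approximate Distance Oracles with $n^\epsilon$ Worst-Case Update Time, FOCS 2024.
\bibitem{OvL} M.~H. Overmars, J.~van Leeuwen, Maintenance of Configurations in the Plane, J. Comput. System Sci. 23 (1981) 166--204.
\bibitem{KMZ} R.~Kyng, S.~Meierhans, G.~Z\"ocklein, A Simple Dynamic Spanner via APSP, arXiv:2408.11368, 2024.
\bibitem{ABCP} B.~Awerbuch, B.~Berger, L.~Cowen, D.~Peleg, Near-Linear Time Construction of Sparse Neighborhood Covers, SIAM J. Comput. 28 (1998) 263--277.
\bibitem{ASZ} A.~Andoni, C.~Stein, P.~Zhong, Parallel Approximate Undirected Shortest Paths via Low Hop Emulators, STOC 2020.
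\bibitem{KMP} R.~Kyng, S.~Meierhans, M.~Probst Gutenberg, A Dynamic Shortest Paths Toolbox: Low-Congestion Vertex Sparsifiers and Their Applications, STOC 2024.
\bibitem{KMPS} R.~Kyng, S.~Meierhans, M.~Probst Gutenberg, A.~Sulser, A Simpler and Faster Min-Cost Flow Solver via Min-Ratio Cycles from Distance Oracles, arXiv:2609.23852, 2026.
\bibitem{RGHZL} V.~Rozho\v{n}, C.~Grunau, B.~Haeupler, G.~Zuzic, J.~Li, Undirected $(1+\varepsilon)$-Shortest Paths via Minor-Aggregates: Near-Optimal Deterministic Parallel and Distributed Algorithms, STOC 2022.
\end{thebibliography}

\end{document}
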